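# Iterative Model-Fitting Without Perturbations - When Observed Trajectories Provide the Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based reinforcement learning (RL) often alternates between fitting a model and running a controller which is locally optimal for it. A model can predict the current rollout perfectly and still have wrong derivatives, so convergence proofs add exploratory rollouts. We ask whether a typical deterministic system needs them. We let the $n$ observed trajectory coordinates be a Gaussian process in the $d$ controller parameters, and we analyze the loop with no exploration at all. The answer changes at $n=d+1$. Under a rank condition which can hold exactly when $n>d$, every nondegenerate limit of the loop is almost surely stationary for the true system. If the initial model is good enough, then with high probability the loop converges to a true local optimum, with excess cost $O(K^{-1/2})$ after $K$ rollouts. For every $n\le d$ we give a problem on which it fails with high probability.

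## 1. Introduction

In model-based RL the controller we execute also determines the data we get. The simplest strategy ignores this: fit a model to all rollouts so far, execute a locally optimal controller of that model, and repeat. Wüthrich & Schölkopf (2018) asked when this leads to a local optimum of the real system, and proved that it does for finite sets of deterministic dynamics. Their algorithm, however, has one more ingredient than the strategy which motivates it. In every round it also executes a randomly perturbed controller.

In the worst case the perturbation cannot simply be dropped. If the first rollout happens to be predicted exactly, the model never changes, however wrong its derivatives are. But this is a coincidence, and it says little about typical systems. The same paper also remarks that a trajectory carries more information than the single cost value seen in derivative-free optimization, although its proof does not need the difference. This suggests a question: **can observing the trajectory replace the perturbation?**

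We show that it can, for a noise-free Gaussian process (GP) model of the trajectory. The part of each rollout which the model failed to predict displaces the next controller. With more observed coordinates than controller parameters, this displacement can point in any direction. It vanishes as the model improves, but we prove that it remains large enough to reveal the entire Jacobian of the system at the limit. With fewer coordinates, and in particular with the cost alone, this can fail.

## 2. Related Work

In adaptive control, certainty equivalence is known to settle on wrong models (Borkar & Varaiya, 1979; Lai & Robbins, 1982). For finite classes with noisy rewards, Slivkins et al. (2025) show that the greedy algorithm can fail exactly when a wrong model has a suboptimal best action on which it agrees with the truth. Such models abound in our setting. Positive results for greedy contextual bandits, e.g. (Kannan et al., 2018), use fresh external randomness in every round. Here the system is drawn once and everything afterwards is deterministic.

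In derivative-free optimization, Jones (2001) shows by example that repeatedly minimizing an interpolant need not find a local minimum. Fasano et al. (2009) observed that trust-region methods work well without steps which improve the geometry of the sample. Scheinberg & Toint (2010) found a self-correcting property behind this, and also showed that such steps cannot be dropped entirely in the worst case. Their work is the closest to ours in spirit.

In model-based RL, Abbeel et al. (2006) shift a nominal model so that it reproduces the latest rollout. The true gradient they reach is bounded in terms of the derivative error of that model. Dong et al. (2021) reach approximate local optima using additional finite-difference queries. For GP models, Wu et al. (2023) use $d+1$ designed queries per gradient step, and Kim & Sanz-Alonso (2024) pair each greedy query with a random one. Astudillo & Frazier (2019) study a known function of a vector-valued GP, as we do, but explore through expected improvement. Several of these methods have better rates than ours. What is new here, to the best of our knowledge, is a guarantee for a nonparametric model with no exploratory query, bonus or randomization.

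Our proofs use the Newton basis of kernel interpolation (Müller & Schaback, 2009), the convergence of GP posteriors (Bect et al., 2019), and the Gaussian integration by parts familiar from Malliavin calculus (Nualart, 2006).

## 3. Problem Statement

As in Wüthrich & Schölkopf (2018), a controller $u_t=\pi_\theta(x_t,t)$ acts on deterministic dynamics $x_{t+1}=f(x_t,u_t,t)$ from a fixed initial state. A rollout is determined by $\theta$ and its states. Hence we describe the problem by a tuple $(\Theta,F,c)$, where

- $\Theta\subset\mathbb R^d$ is a closed ball of controller parameters,
- $F:\Theta\to\mathbb R^n$ is the unknown map from a controller to its stacked states,
- $c(y,\theta)$ is the known, smooth cost of obtaining the states $y$ with controller $\theta$.

A model is a map $m:\Theta\to\mathbb R^n$, and its predicted cost is $J_m(\theta):=c(m(\theta),\theta)$. For a single transition with $u_1=\theta$, this is a model of the dynamics function itself. For longer horizons it is a multi-step model which makes no use of the Markov structure.

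We assume that
$$F=m_0+\tau G,$$
where $m_0$ is a smooth nominal model and $\tau>0$ is the size of its error. The coordinates of $G$ are independent centered GPs with a smooth, strictly positive definite kernel $\kappa$ on $\mathbb R^d$, e.g. the squared exponential.

To a model $m$ and a controller $\theta$ we associate
$$A:=\nabla^2J_m(\theta),\qquad \lambda:=\nabla_yc(m(\theta),\theta),\qquad \Lambda:=D_\theta\big[\nabla_yc(m(\theta),\theta)\big]\in\mathbb R^{n\times d}.$$
If $\nabla J_m(\theta)=0$ and $m(\theta)=F(\theta)$, the chain rule gives
$$\nabla J_F(\theta)=\big(DF(\theta)-Dm(\theta)\big)^\top\lambda. \tag{1}$$
So the difficulty lies in the Jacobian, and it disappears if $\lambda=0$.

We call $\theta$ a **nondegenerate** optimum of $m$ if it is interior, $\nabla J_m(\theta)=0$, $A\succ0$ and $\lambda\neq0$. Whenever $A\succ0$ and $\lambda\ne0$, we let $\Pi$ be the orthogonal projection onto $\lambda^\perp$ and put
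$$B:=\Pi\Lambda A^{-1}.$$
Shifting the predicted states by a small vector $w\perp\lambda$ moves the optimum by $-B^\top w$ to first order. We call a nondegenerate optimum **regular** if $B$ is injective. Equivalently, the matrix $[\lambda\;\Lambda]$ has rank $d+1$. This is impossible for $n\le d$, and it holds for almost every such matrix when $n>d$.

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|m\|:=\max_{0\le j\le3}\max_\theta|D^jm(\theta)|$.

## 4. Algorithm

Algorithm 1 always executes a local optimum of the posterior mean. The routine loc_opt may return any local minimizer of the predicted cost on $\Theta$, chosen measurably from the data. We call it *warm-started* if it returns the local minimizer closest to the previous controller whenever there is one.

> **Algorithm 1**
>
> **initialize:** $\kappa_0\leftarrow\tau^2\kappa$
>
> **for** $k=1,2,\dots$ **do**
>
> 1. $\theta_k\leftarrow\text{loc\_opt}(m_{k-1})$, execute it and observe $F(\theta_k)$
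> 2. $\sigma_k\leftarrow\kappa_{k-1}(\theta_k,\theta_k)^{1/2}$
> 3. $\psi_k\leftarrow\kappa_{k-1}(\cdot,\theta_k)/\sigma_k$ and $\xi_k\leftarrow(F(\theta_k)-m_{k-1}(\theta_k))/\sigma_k$ (both zero if $\sigma_k=0$)
> 4. $m_k\leftarrow m_{k-1}+\psi_k\xi_k$ and $\kappa_k\leftarrow\kappa_{k-1}-\psi_k\otimes\psi_k$

The model $m_k$ is the ordinary kernel interpolant of the data, and computing it does not require knowing $\tau$. Almost surely it has a limit $m_\infty$, see below. Our first result gives an $\epsilon$-local optimum in the sense of Wüthrich & Schölkopf (2018).

**Theorem 4.1.** *Let $\theta_1$ be a regular optimum of $m_0$ and let loc_opt be warm-started. There are $\epsilon,\tau_0,C>0$ such that for every $\tau\le\tau_0$ the following holds on an event $\Omega$ of probability at least $1-Ce^{-1/(C\tau^2)}$. The controllers converge to a point $\theta_F$ whose true cost is strictly lower than that of every other controller within distance $\epsilon$. Moreover, for all $K\ge1$,*
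$$\mathbb E\Big[\mathbf 1_\Omega\,\sup_{k>K}\big(J_F(\theta_k)-J_F(\theta_F)\big)\Big]\le \frac C{\sqrt K}.$$

The second result allows an arbitrarily large model error and any optimizer. Its hypothesis concerns only the controllers and the model.

**Theorem 4.2.** *For all $n$, $d$ and $\tau$ the following holds almost surely. If $\theta_k$ converges to a nondegenerate optimum $\theta_*$ of $m_\infty$, with matrix $B$, then $\nabla J_F(\theta_*)$ and all rows of $DF(\theta_*)-Dm_\infty(\theta_*)$ lie in $\ker B$. In particular, if $\theta_*$ is regular, then*
$$Dm_\infty(\theta_*)=DF(\theta_*)\qquad\text{and}\qquad\nabla J_F(\theta_*)=0.$$

For tracking costs and long trajectories, regularity is inherited from the nominal model.

**Proposition 4.3.** *Let $c(y,\theta)=\frac12|y-y^\circ|^2+c_0(\theta)$ and $n\ge2d+3$. Suppose $[\,m_0-y^\circ\;\;Dm_0\,]$ has rank $d+1$ throughout $\Theta$. Then, for any $\tau$, almost surely every nondegenerate optimum of $m_\infty$ is regular.*

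Since $B$ has rank at most $n-1$, Theorem 4.2 leaves at least $d-n+1$ directions uncontrolled when $n\le d$. This cannot be improved.

**Proposition 4.4.** *For all $1\le n\le d$ there is a problem in which $\theta_1$ is nondegenerate, its matrix $B$ has rank $n-1$, and the following holds with probability at least $1-Ce^{-1/(C\tau^2)}$. The warm-started algorithm converges, and, given all the data, $d-n+1$ partial derivatives of $J_F$ at the limit are independent Gaussians of variance at least $\tau^2$.*

We now prove these statements. The constant $C$ may change from line to line.

### Properties of the posterior

Let $\mathcal F_k$ be generated by the first $k$ rollouts. Given $\mathcal F_k$, the coordinates of $F-m_k$ are independent centered GPs with kernel $\kappa_k$. This holds for adaptively chosen controllers, and also for $k=\infty$ with the almost sure limits $m_\infty,\kappa_\infty$ (Bect et al., 2019, Propositions 2.6 and 2.9, applied on $\Theta\times\{1,\dots,n\}$).

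In particular, $\theta_k,\sigma_k,\psi_k,\kappa_k$ are $\mathcal F_{k-1}$-measurable, and $\xi_k$ is conditionally $\mathcal N(0,I_n)$ when $\sigma_k>0$. By strict positive definiteness, $\sigma_k=0$ exactly when $\theta_k$ has been executed before.

Fernique's theorem gives $\mathbb Ee^{\|G\|^2/C}<\infty$ (Bogachev, 1998). As $m_k=\mathbb E[F\mid\mathcal F_k]$, martingale convergence in $C^3$ yields $\|m_k-m_\infty\|\to0$ almost surely. Jensen's and Doob's inequalities yield
$$\mathbb P\Big(\|F-m_0\|>\eta\ \text{ or }\ \sup_k\|m_k-m_0\|>\eta\Big)\le Ce^{-\eta^2/(C\tau^2)}. \tag{2}$$

Put $a_k:=\|\psi_k\|$, so that $\sigma_k=\psi_k(\theta_k)\le a_k$. Posterior variances are nonnegative, so for every partial derivative $\partial$ of any order, $\sum_k|\partial\psi_k(\theta)|^2$ is at most the prior variance of that derivative. Integrating over $\Theta$ and using the Sobolev embedding gives the deterministic bound
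$$\sum_ka_k^2\le C\tau^2. \tag{3}$$

Let $\Sigma_k=\Sigma_0-\sum_{j\le k}\nabla\psi_j\nabla\psi_j^\top$ be the posterior covariance of the gradient of one coordinate of $F$, as a function of $\theta$. By (3), $\Sigma_k\to\Sigma_\infty$ uniformly. Let $v_k(\theta):=\frac12\kappa_k(\theta,\theta)$, so that $\|v_k\|\le C\tau^2$, again by (3). Since $\kappa_k(\cdot,\theta_{k+1})=\sigma_{k+1}\psi_{k+1}$, at the point $\theta_{k+1}$ we have
$$\nabla v_k=\sigma_{k+1}\nabla\psi_{k+1},\qquad \nabla^2v_k=\Sigma_k+\sigma_{k+1}\nabla^2\psi_{k+1}. \tag{4}$$

### One prediction error displaces the controller

Fix a nondegenerate optimum $\bar\theta$ of a $C^3$ model $\bar m$, with associated $\bar A,\bar\lambda$. Choose a small open ball $U\subset\Theta$ around $\bar\theta$, and then a small $\eta\le1$, such that every $m$ with $\|m-\bar m\|\le4\eta$ has these properties:

- $A\succeq\bar A/2$ and $|\lambda-\bar\lambda|\le|\bar\lambda|/2$ throughout $U$,
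- $J_m$ has a critical point $\theta(m)$ in the concentric open ball of one third the radius.

By strong convexity, $\theta(m)$ is the only critical point in $U$. The constants below do not grow when $\eta$ is decreased.

The next lemma says that a prediction error of size $\sigma$ rarely leaves the new controller much closer than $\sigma$ to a given hypersurface $\{\varphi=0\}$.

**Lemma 4.5.** *Let $\eta$ be small enough and $\|m-\bar m\|\le\eta$. Let $\psi$ be a scalar function with $a:=\|\psi\|\le\eta$ and $\sigma:=\psi(\theta(m))>0$, and let $\varphi\in C^2(\Theta)$. For $\xi\sim\mathcal N(0,I_n)$, write $\theta'=\theta(m+\psi\xi)$ and let $B'$ be the matrix of $m+\psi\xi$ at $\theta'$. Then for all $\gamma,\rho>0$,*
$$\mathbb P\Big(a|\xi|\le2\eta,\quad|B'\nabla\varphi(\theta')|\ge\gamma,\quad|\varphi(\theta')|<\frac{\rho\,\sigma\gamma}{1+a/\gamma}\Big)\le C\rho^{1/3},$$
*where $C$ depends only on $c,\bar m,\bar\theta$ and a bound on the $C^2$ norm of $\varphi$.*

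*Proof.* Put $R=2\eta/a$. For $|w|\le R+1$ let $\theta(w):=\theta(m+\psi w)$, and evaluate $A,\lambda,\Lambda,B$ for the model $m+\psi w$ at $\theta(w)$. Define the following functions of $w$:
$$p=\psi(\theta(w)),\quad b=\nabla\psi(\theta(w)),\quad q=\varphi(\theta(w)),\quad Y=B\nabla\varphi(\theta(w)).$$
At fixed $\theta$ we have $\nabla_wJ_{m+\psi w}=\psi\lambda$, and hence
$$D_w\nabla_\theta J_{m+\psi w}=\nabla\psi\,\lambda^\top+\psi\Lambda^\top. \tag{5}$$
The implicit function theorem gives
$$D\theta(w)=-A^{-1}\big(b\lambda^\top+p\Lambda^\top\big). \tag{6}$$
In particular $|D\theta|\le Ca$. It follows that $A,\lambda,\Lambda$ and $Y$ are $C^1$ in $w$, with derivatives bounded by $Ca$. Fix $\alpha\in(0,\frac12]$.

*Step 1: the case $|p|\ge\alpha\sigma$.* Let $X=-Y/\sqrt{|Y|^2+\gamma^2}$. Then $|X|\le1$, $|\operatorname{div}X|\le Ca/\gamma$ and $X\perp\lambda$. Thus $D\theta\,X=-pA^{-1}\Lambda^\top X$, which gives
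$$|X\cdot\nabla p|\le C|p|,\qquad X\cdot\nabla q=\frac{p\,|Y|^2}{\sqrt{|Y|^2+\gamma^2}}.$$
For $h=p/\sqrt{p^2+\alpha^2\sigma^2}$, the first bound implies $|X\cdot\nabla h|\le C$.

Let $g$ be the standard Gaussian density. Let $\zeta$ be a 1-Lipschitz cutoff with values in $[0,1]$, equal to one for $|w|\le R$ and zero for $|w|\ge R+1$. Let $q_s$ be $q$ clipped to $[-s,s]$, where $s=\rho\sigma\gamma/(1+a/\gamma)$. Integration by parts gives
$$\int\zeta g\,h\,X\cdot\nabla q_s=-\int q_s\operatorname{div}(\zeta ghX)\le Cs(1+a/\gamma)=C\rho\sigma\gamma.$$
The integrand on the left is nonnegative almost everywhere. It is at least $g\alpha\sigma\gamma/2$ where $|w|\le R$, $|Y|\ge\gamma$, $|q|<s$ and $|p|\ge\alpha\sigma$. This set therefore has probability at most $C\rho/\alpha$.

*Step 2: the case $|p|<\alpha\sigma$.* Note that $p(0)=\sigma$, and put $\beta=|b(0)|$. By (6), the vector $z=(b,p)$ satisfies $|Dz|\le Ca|z|$. Gronwall's inequality along rays gives
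$$|z(w)-z(0)|\le\omega(\beta+\sigma)\quad\text{for }|w|\le R,\qquad\omega:=e^{2C\eta}-1.$$
We take $\eta$ small enough that $\omega\le1/4$.

If $\sigma>2\omega(\beta+\sigma)$, then $p>\sigma/2$ on the whole ball and this case does not occur. Otherwise $\sigma\le4\omega\beta$, so $\beta/2\le|b|\le2\beta$ and $|p|\le6\omega\beta$ on the ball. By (6),
$$\nabla p=-(b^\top A^{-1}b)\lambda-p\Lambda A^{-1}b.$$
After decreasing $\eta$ once more, we get $\bar\lambda\cdot\nabla p\le-\beta^2/C$ and $|\nabla p|\le C\beta^2$.

Let $P=\mathbb P(|\xi|\le R,\ |p(\xi)|<\alpha\sigma)$. Applying the first inequality on lines parallel to $\bar\lambda$ gives $P\le C\alpha\sigma/\beta^2$. By the second, $|p(\xi)|<\sigma/2$ requires $|\xi|\ge\sigma/(C\beta^2)$, so Markov's inequality gives $P\le C\beta^2/\sigma$. Multiplying the two bounds yields $P\le C\sqrt\alpha$.

The total probability is at most $C(\rho/\alpha+\sqrt\alpha)$, and we take $\alpha=\rho^{2/3}$. If this exceeds $1/2$, the claim is trivial. □

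### The Jacobian cannot remain uncertain

Keep $\bar m,U,\eta$ as above. Call round $k$ *local* if
$$\|m_{k-1}-\bar m\|\le\eta,\quad\|m_k-\bar m\|\le\eta,\quad a_k\le\eta,\quad\theta_k,\theta_{k+1}\in U.$$
In such a round $\theta_k=\theta(m_{k-1})$, $\theta_{k+1}=\theta(m_k)$ and $a_k|\xi_k|\le2\eta$. Let $B_k$ be the matrix of $m_k$ at $\theta_{k+1}$. Call a local round *$\gamma$-uncertain* if
$$S_k:=|B_k\Sigma_k(\theta_{k+1})|+\sigma_{k+1}^2\ge\gamma.$$
We show that a long run of such rounds would force $\sigma_k$ to grow exponentially, although it is bounded by $\sigma_{\max}:=\max_\theta\kappa_0(\theta,\theta)^{1/2}$.

**Lemma 4.6.** *There is a constant $C_*$, uniform over bounded $\tau$, such that for all $j\ge1$, $s,\gamma>0$ and $K\ge C_*/\gamma^2$,*
$$\mathbb P\big(\sigma_j\ge s\text{ and rounds }j,\dots,j+K-1\text{ are }\gamma\text{-uncertain}\big)\le(\sigma_{\max}/s)^{1/4}\,2^{-K}.$$

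*Proof.* If round $k$ is $\gamma$-uncertain and $\sigma_k>0$, put
$$Z_k:=\frac{\sigma_{k+1}}{\sigma_k}\cdot\frac{a_{k+1}}\gamma\Big(1+\frac{a_k}\gamma\Big).$$
Otherwise put $Z_k:=1$. This variable is $\mathcal F_k$-measurable.

Suppose $Z_k<\rho<1$. Then
$$\sigma_{k+1}^2\le\sigma_{k+1}a_{k+1}<\frac{\rho\,\sigma_k\gamma}{1+a_k/\gamma}\le\rho\gamma.$$
For $\rho$ below a constant, $S_k\ge\gamma$ and the second identity in (4) imply $|B_k\nabla^2v_k(\theta_{k+1})|\ge\gamma/2$. Hence one of the $d$ functions $\varphi=\partial_iv_k$ satisfies
$$|B_k\nabla\varphi(\theta_{k+1})|\ge\gamma':=\frac{\gamma}{2\sqrt d}.$$
By the first identity in (4), it also satisfies
$$|\varphi(\theta_{k+1})|\le\sigma_{k+1}a_{k+1}<\frac{4d\rho\,\sigma_k\gamma'}{1+a_k/\gamma'}.$$
These $d$ functions are $\mathcal F_{k-1}$-measurable and bounded in $C^2$. Lemma 4.5 and a union bound give
$$\mathbb P(Z_k<\rho\mid\mathcal F_{k-1})\le C\rho^{1/3},$$
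which extends to all $\rho>0$ by enlarging $C$. Thus $Z_k>0$ almost surely, and $\mathbb E[Z_k^{-1/4}\mid\mathcal F_{k-1}]\le C_1$ for a constant $C_1$. Consequently
$$\mathbb E\prod_{k=j}^{j+K-1}Z_k^{-1/4}\le C_1^K. \tag{7}$$

On the event in the lemma, positivity of the $Z_k$ shows inductively that $\sigma_j,\dots,\sigma_{j+K}>0$, so the ratios $\sigma_{k+1}/\sigma_k$ telescope. By (3) and Cauchy–Schwarz, the average of any $K$ consecutive values $a_k/\gamma$ is at most $\mu:=C\tau/(\gamma\sqrt K)$. The inequality of arithmetic and geometric means gives
$$\prod_{k=j}^{j+K-1}Z_k\le\frac{\sigma_{\max}}s\,\big(\mu(1+\mu)\big)^K.$$
Choose $C_*$ so large that $C_1(\mu(1+\mu))^{1/4}\le1/2$, and apply Markov's inequality to (7). □

### Convergence to a true local optimum

*Proof of Theorem 4.1.* Take $(\bar m,\bar\theta)=(m_0,\theta_1)$. Choose $U$ and $\eta$ so small that, in addition, the least singular value of $B$ stays bounded away from zero. By (3), we can choose $\tau_0$ so that always $a_k\le\eta$. Let $\Omega$ be the complement of the event in (2).

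On $\Omega$ all points $\theta(m_k)$ lie in the inner third of $U$, and all other local minimizers lie outside $U$. The warm start therefore selects $\theta_{k+1}=\theta(m_k)$, and every round is local. The point $\theta_F:=\theta(F)$ is the strict minimizer of $J_F$ on $U$, so we can take $\epsilon$ to be half the radius of $U$.

Given $K$, put $\gamma=\sqrt{C_*/K}$ and let $\nu$ be the first local round with $S_\nu<\gamma$. This is a stopping time. The ratio $\sigma_{\max}/\sigma_1$ does not depend on $\tau$, so Lemma 4.6 gives
$$\mathbb P(\Omega\cap\{\nu>K\})\le C2^{-K}.$$

On $\{\nu\le K\}$ write $\hat\theta=\theta_{\nu+1}$ and
$$\operatorname{err}(m):=|(m-m_\nu)(\hat\theta)|^2+|D(m-m_\nu)(\hat\theta)|^2.$$
By the bound on the singular values,
$$\mathbb E[\operatorname{err}(F)\mid\mathcal F_\nu]=n\big(\sigma_{\nu+1}^2+\operatorname{tr}\Sigma_\nu(\hat\theta)\big)\le C\gamma.$$
Doob's $L^2$ inequality gives the same bound, up to a factor of four, for $\sup_{k\ge\nu}\operatorname{err}(m_k)$.

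On $\Omega$, strong convexity and $\nabla J_{m_\nu}(\hat\theta)=0$ imply
$$|\theta(m)-\hat\theta|^2\le C|\nabla J_m(\hat\theta)|^2\le C\operatorname{err}(m)$$
for $m=F$ and for every $m=m_k$. Altogether,
$$\mathbb E\Big[\mathbf 1_\Omega\sup_{k>K}|\theta_k-\theta_F|^2\Big]\le C\gamma+C2^{-K}\le\frac C{\sqrt K}.$$
The supremum decreases with $K$, so $\theta_k\to\theta_F$ on $\Omega$ after removing a null set. Finally, $J_F(\theta_k)-J_F(\theta_F)\le C|\theta_k-\theta_F|^2$ on $\Omega$. □

### A regular limit is stationary for the true system

*Proof of Theorem 4.2.* Let $\mathcal E\in\mathcal F_\infty$ be the event of convergence to a nondegenerate optimum of $m_\infty$. We first show that the part of $\mathcal E$ on which $B\Sigma_\infty(\theta_*)\ne0$ has probability zero.

The nondegenerate pairs $(\bar m,\bar\theta)$ form a separable metric space. Hence countably many of the open sets $\{\|m-\bar m\|<\eta\}\times U$ cover all of them. On the event in question, $m_k\to m_\infty$, $a_k\to0$ and $S_k\to|B\Sigma_\infty(\theta_*)|>0$. So for one of these neighborhoods and some rational $\gamma>0$, all sufficiently late rounds are $\gamma$-uncertain. Let $K\to\infty$ in Lemma 4.6, and take a union over the neighborhoods, over $j$, and over rational $\gamma$ and $s$. We conclude that almost surely on this event, $\sigma_j=0$ for all large $j$.

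It remains to exclude such a stall. In a stall only finitely many controllers are executed, so $\theta_*=\theta_i$ for some $i$ with $\sigma_i>0$. Let $l\ge i$ be the last round with $(\psi_l,\nabla\psi_l)(\theta_i)\ne0$. Then $m_l$ and $m_\infty$ have the same value and Jacobian at $\theta_i$, and hence the same cost gradient, $\lambda$ and $\Lambda$ there. Thus the map
$$\Gamma(w):=\nabla J_{m_{l-1}+\psi_lw}(\theta_i)$$
vanishes at $w=\xi_l$. Its derivative there is given by (5), and it is nonzero:

- If $\psi_l(\theta_i)=0$, it equals $\nabla\psi_l(\theta_i)\lambda^\top\ne0$.
- Otherwise $D\Gamma\,\Pi=\psi_l(\theta_i)(\Pi\Lambda)^\top$, which is nonzero because $B\neq0$.

For fixed $i\le l$, the map $\Gamma$ is $\mathcal F_{l-1}$-measurable. The set $\{\Gamma=0,\ D\Gamma\ne0\}$ lies in a countable union of hypersurfaces, so the Gaussian vector $\xi_l$ avoids it almost surely. A union over $i$ and $l$ excludes the stall.

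Hence $B\Sigma_\infty(\theta_*)=0$ almost surely on $\mathcal E$. Given $\mathcal F_\infty$, each row of $DF(\theta_*)-Dm_\infty(\theta_*)$ has law $\mathcal N(0,\Sigma_\infty(\theta_*))$ and therefore lies in $\ker B$. The maps $m_\infty$ and $F$ agree at every $\theta_k$, and so at $\theta_*$. By (1), $\nabla J_F(\theta_*)$ is a linear combination of these rows. □

### Long trajectories remain regular

*Proof of Proposition 4.3.* Here $[\lambda\;\Lambda]=[\,m-y^\circ\;\;Dm\,]$. For fixed $\theta\in\Theta$ and a unit vector $e\in\mathbb R^{d+1}$, put
$$W_k:=[\,m_k(\theta)-y^\circ\;\;Dm_k(\theta)\,]\,e.$$
By compactness, $|W_0|$ is bounded below uniformly in $(\theta,e)$. The increment $W_k-W_{k-1}$ is an $\mathcal F_{k-1}$-measurable scalar times $\xi_k$.

We use the classical argument for the transience of Brownian motion. The function $|w|^{2-n}$ is superharmonic, so $|W_k|^{2-n}$ is a supermartingale. Fatou's lemma and Markov's inequality give $\mathbb P(|W_\infty|\le s)\le Cs^{n-2}$.

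The set of pairs $(\theta,e)$ has an $s$-net with $O(s^{-2d})$ points. If $\|m_\infty\|\le L$ and $W_\infty$ vanishes at some pair, then $|W_\infty|\le C_Ls$ at a point of the net. This has probability $O(s^{n-2-2d})$. Let $s\to0$ and then $L\to\infty$. □

### Fewer observations do not suffice

*Proof of Proposition 4.4.* Let $\Theta$ be the unit ball and $\kappa(\theta,\theta')=e^{-|\theta-\theta'|^2/2}$. Writing coordinates as superscripts, set
$$m_0(\theta)=(\theta^1,\dots,\theta^{n-1},0),\qquad c(y,\theta)=\tfrac12|\theta|^2+\tfrac12\sum_{i<n}(y^i)^2+y^n.$$
Then $\theta_1=0$ is nondegenerate, with $\lambda=(0,\dots,0,1)$ and $\Pi\Lambda=Dm_0$. So $B$ has rank $n-1$.

Take $U,\eta$ for $(m_0,0)$ and consider the $\mathcal F_\infty$-measurable event $\{\sup_k\|m_k-m_0\|\le\eta\}$. By (2) it has the claimed probability. On this event $\theta_{k+1}=\theta(m_k)\to\theta_*:=\theta(m_\infty)$.

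Let $V$ be the span of the first $n-1$ coordinate axes. If $\theta_1,\dots,\theta_k\in V$, then $\psi_1,\dots,\psi_k$ and $J_{m_k}$ are invariant under reflection across $V$. The unique critical point in $U$ must then lie in $V$. By induction all controllers, and their limit, lie in $V$, and no $\psi_k$ has a derivative normal to $V$ at $\theta_*$.

The normal block of $\Sigma_\infty(\theta_*)$ thus keeps its prior value $\tau^2I_{d-n+1}$. By (1), the normal part of $\nabla J_F(\theta_*)$ has conditional law $\mathcal N(0,\tau^2|\lambda|^2I_{d-n+1})$. The last coordinate of $\lambda$ is one, so $|\lambda|\ge1$. □

For $n=1$, observing $y$ in this example is the same as observing the cost, and the controller never moves.

## 5. Discussion

We have shown that the plain loop of model fitting and local optimization can converge to a true local optimum without any perturbation. What matters is the number of observed quantities. When $B$ has its largest possible rank, each coordinate after the first secures one more of the $d$ first-order optimality conditions. This gives a reason to model trajectories rather than costs even when only the cost is of interest.

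The analysis has several limits. For large model errors, Theorem 4.2 assumes convergence to a nondegenerate optimum of the model, and it does not exclude a saddle point of the true cost. The exponent in Theorem 4.1 is independent of the dimension, but its constant is not, and we do not claim that the rate is optimal. Proposition 4.4 relies on a symmetry, so a generic initial data set might help when $n\le d$. Finally, we used exact observations, a correct prior, and a model of the whole rollout. Whether the same mechanism works with noise, or with one-step models chained over many steps, remains open.
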